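# OPTIMAL RESIDUAL RATES WITHOUT ERROR ACCUMULATION FOR PERTURBED PROXIMAL POINT ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how small the residual of a generalized mixed variational inequality in a Hilbert space can be made by $n$ perturbed proximal steps. Suppose that the associated fixed point mapping is nonexpansive, that it has a fixed point within distance $D$ of the starting point, and that each evaluation carries an arbitrary error of norm at most $\varepsilon$. We construct an algorithm, using neither $D$ nor $\varepsilon$, whose output has residual $O(D/n+\varepsilon)$. In infinite dimensions and for $\varepsilon\le D$, this is optimal among deterministic algorithms up to an absolute constant. We obtain the corresponding results for contractions, uniformly in the contraction constant, and for monotone Lipschitz mixed variational inequalities. In contrast, in infinite dimensions and for $0<2\varepsilon\le D$, the best worst case residual of the last iterate of a scheme with prescribed coefficients has exact order $D/n+\varepsilon\sqrt{\log(D/\varepsilon)}$.

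*Key words and phrases:* mixed variational inequalities, perturbed proximal point algorithms, nonexpansive mappings, error accumulation, oracle complexity.

## 1. Introduction

The variational inequalities of Stampacchia [20], and the mixed variational inequalities obtained by adding a nonsmooth convex term, can be written as fixed point equations $x=F(x)$ by means of a resolvent. The resolvent is seldom known exactly. Hassouni and Moudafi [9] and Ding [7] therefore studied perturbed algorithms, in which the convex term is approximated and each step contains an error. Jeong [10] proved strong convergence of such an algorithm for generalized mixed variational inequalities, under conditions which make $F$ a contraction with constant $\theta<1$. This stability deteriorates as $\theta\to1$. Errors of size $\varepsilon$ can keep the residual $\|x-F(x)\|$ of that algorithm above $\varepsilon/(1-\theta)$.

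For $\theta=1$ and exact evaluations, Halpern's iteration has residual $O(D/n)$ after $n$ steps, where $D$ is the initial distance to a solution [13, 18]. Park and Ryu [15] found the exact optimal rate for every $\theta\le1$. The known results with errors are weaker. Rockafellar [16] requires summable errors. The inexact Krasnosel'skii–Mann iteration has the slower rate $O(1/\sqrt n)$ when the errors decay sufficiently fast [3, 12]. Inexact Halpern iterations retain the rate $O(1/n)$ when the errors are much smaller than the desired residual [6]. Yang et al. [23] showed that the condition $\sum j\varepsilon_j<\infty$ is sharp for their Halpern iteration of the reflected resolvent. Bounded nonsummable errors are treated by Zaslavski [24] and, under a continuity assumption on the inverse operator, by Le, Mordukhovich and Théra [11]. Cascades of regularized problems, developed for stochastic errors [1, 4], lose logarithmic factors. In smooth convex minimization, Devolder, Glineur and Nesterov [5] proved, for their model of inexactness, that acceleration forces errors to accumulate. It is natural to ask whether speed and stability also conflict for proximal point algorithms.

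In this paper, we show that for bounded absolute errors in a Hilbert space they do not. If $F$ is nonexpansive, or if the problem is a monotone Lipschitz mixed variational inequality, then $n$ evaluations with errors of norm at most $\varepsilon$ suffice to find $\hat x$ with
$$\|\hat x-F(\hat x)\|\le C\Big(\frac Dn+\varepsilon\Big),$$
where $C$ is an absolute constant (Theorem 3.2). In infinite dimensions and for $\varepsilon\le D$, this determines the deterministic minimax residual for every $\theta\le1$ up to an absolute constant (Theorem 3.3). It also shows that errors $\varepsilon_j=O(1/j)$ preserve the rate $O(1/n)$ (Corollary 3.1).

We then prove that the displayed bound cannot hold for the last iterate of any scheme with prescribed coefficients. This class includes the usual Mann, Ishikawa, Halpern and inertial iterations and the three algorithms of [10]. In infinite dimensions and for $2\varepsilon\le D$, such schemes amplify the error by a factor of order at least $\sqrt{\log(D/\varepsilon)}$ in the worst case, however many steps they take, and this order is attained (Theorem 3.4).

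Our results concern the residual. We do not assert convergence of the iterates when $\theta=1$. The constant $C$ given by our proof is very large, and we make no claim of practical efficiency.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Let $N:H\times H\to H$ and $g:H\to H$ be mappings, and let $T,A:H\to2^H$ have nonempty values. Let $\phi:H\times H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in its first variable. The problem of [10] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that
$$\langle N(u,v),y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x),\qquad\forall y\in H.\tag{2.1}$$
Fix $\rho>0$ and selections $T_0(x)\in T(x)$, $A_0(x)\in A(x)$. Put $G(x)=N(T_0(x),A_0(x))$ and
$$F(x)=x-g(x)+J_\rho^{\partial\phi(\cdot,x)}\big(g(x)-\rho G(x)\big),\tag{2.2}$$
where $J^B_\rho=(I+\rho B)^{-1}$. By the definition of the subdifferential, $F(x)=x$ if and only if $(x,T_0(x),A_0(x))$ solves (2.1). We call $\|x-F(x)\|$ the *residual* of $x$.

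**Special cases**

(1) Under the hypotheses of [10, Theorem 3.2], $F$ is a contraction, by (3.11) of that paper. Those hypotheses measure the distance between sets by $\sup\|a-b\|$, which forces $T$ and $A$ to be single valued. Here only the selections need to be regular.

(2) Let $g=I$, let $\phi$ be independent of its second variable, and let $G$ be monotone and Lipschitz continuous. Choose $\rho$ so that $\rho G$ is $\frac12$-Lipschitz. This is the monotone Lipschitz mixed variational inequality. The mapping $F$ need not be nonexpansive.

(3) If $g=I$ and $\phi=0$, then $F=I-\rho G$. Thus every mapping of $H$ occurs as (2.2), and lower bounds for fixed point problems apply to (2.1).

**DEFINITION 2.1.** An *$\varepsilon$-evaluation* of a mapping $S$ at $x$ is any vector within distance $\varepsilon$ of $S(x)$. The error may depend in any way on the algorithm and its history.

For example, the perturbed step of [10],
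$$x_{j+1}=x_j-g(x_j)+J_\rho^{\partial\phi_j(\cdot,x_j)}\big(g(x_j)-\rho N(u_j,v_j)\big)+e_j,$$
with arbitrary $u_j\in T(x_j)$ and $v_j\in A(x_j)$, is an $\varepsilon_j$-evaluation of $F$ at $x_j$. Here, with $z_j=g(x_j)-\rho G(x_j)$,
$$\varepsilon_j=\|e_j\|+\rho\|N(u_j,v_j)-G(x_j)\|+\big\|J_\rho^{\partial\phi_j(\cdot,x_j)}(z_j)-J_\rho^{\partial\phi(\cdot,x_j)}(z_j)\big\|.$$
If $H=\mathbb R$, $F(x)=-\theta x$ with $0<\theta<1$, and the errors are $(-1)^j\varepsilon$, then the residual of this iteration tends to $(1+\theta)\varepsilon/(1-\theta)$.

We use two classical results.

**LEMMA 2.1** (Minty; see [2]). *A monotone mapping $B:H\to2^H$ is maximal if and only if $I+B$ is onto. In that case $I+tB$ is onto for every $t>0$.*

**LEMMA 2.2** (Kirszbraun–Valentine [22]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

From now on, $q\ge3^8$ is an integer. It will be fixed as an absolute constant in Theorem 3.1. Let $B$ be a maximal monotone mapping such that $0\in B(x^*)$ for every fixed point $x^*$ of $F$.

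**DEFINITION 2.2.** A *basic step of level $\varepsilon$* takes a center $x\in H$ and a prediction $p\in H$. It returns a value $b\in H$ and a candidate $\hat y\in H$ such that, for some $y\in H$ and $w\in B(y)$,
$$\|b-w\|\le\varepsilon,\qquad\|b+y-x\|^2\le q^{-2}\|b-p\|^2+\varepsilon^2,\tag{2.3}$$
$$\|\hat y-F(\hat y)\|\le2\|w\|+\varepsilon.\tag{2.4}$$
The pair $(y,w)$ need not be known to the algorithm.

**DEFINITION 2.3.** A *record* is a finitely supported random triple $(Y,W,E)$ with $W\in B(Y)$ and $\|E\|\le\varepsilon$. Its *value* is $b=\mathbb E(W+E)$. For a scale $t>0$, a center $x$ and a prediction $p$, we put
$$\Gamma=\Big\|b+\frac{\mathbb EY-x}{t}\Big\|^2+\frac2t\operatorname{Cov}(W,Y),$$
$$Q=\Gamma+q^{-2}\big(\operatorname{Var}W-\|b-p\|^2\big)-q^5\operatorname{Var}E.$$
Here $\operatorname{Cov}(W,Y)=\mathbb E\langle W,Y\rangle-\langle\mathbb EW,\mathbb EY\rangle$ and $\operatorname{Var}W=\operatorname{Cov}(W,W)$.

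If $(Y',W')$ is an independent copy of $(Y,W)$, then
$$2\operatorname{Cov}(W,Y)=\mathbb E\langle W-W',Y-Y'\rangle\ge0.$$
Probability is only a notation for weighted averages, and all our algorithms are deterministic. For $E=0$, the quantity $\Gamma$ is the proximal error of Solodov and Svaiter [19], applied to an average of points of the graph as in [14].

## 3. Main Results

We first show that basic steps are available and describe the algorithms. We then prove the upper bounds and their optimality.

**LEMMA 3.1.** *(a) If $F$ is nonexpansive, then for a suitable $B$ one $\varepsilon$-evaluation of $F$ yields a basic step of level $\varepsilon$.*

*(b) In Special case (2), let $s$ be the least integer with $2^s\ge3q$. Then a total of $2s+3$ $\varepsilon$-evaluations of $\rho G$ and of $J=J^{\partial\phi}_\rho$ yields a basic step of level $19\varepsilon$ for $B=\rho(G+\partial\phi)$.*

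PROOF. (a) Let the graph of $B$ consist of the pairs
$$y=\tfrac12(x+F(x)),\qquad w=\tfrac12(x-F(x)),\qquad x\in H.$$
It is monotone because $F$ is nonexpansive, and maximal by Lemma 2.1. If $\tilde F$ is an $\varepsilon$-evaluation of $F$ at $x$, return $b=\frac12(x-\tilde F)$ and $\hat y=x$. Since $b+y-x=b-w$, both (2.3) and (2.4) hold.

(b) The mapping $J(x-\rho G(\cdot))$ is a $\frac12$-contraction. Its fixed point $z$ satisfies $x\in z+B(z)$, so $B$ is maximal. Put $y_0=x-p$. Let $G_i$ be an $\varepsilon$-evaluation of $\rho G$ at $y_i$ for $0\le i\le s+1$, and let $y_{i+1}$ be an $\varepsilon$-evaluation of $J$ at $x-G_i$ for $0\le i\le s$. Using the forward correction of Tseng [21], return
$$b=x-G_s-y_{s+1}+G_{s+1},\qquad\hat y=y_{s+1}.$$
Let $y=J(x-G_s)$ and $w=x-G_s-y+\rho G(y)$. Then $w\in B(y)$, $\|y-\hat y\|\le\varepsilon$ and $\|b-w\|\le3\varepsilon$. Since $y=J(y-\rho G(y)+w)$, we have $\|y-F(y)\|\le\|w\|$. The mapping $I-F$ is $3$-Lipschitz, so (2.4) follows.

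Put $\Delta=\|y_0-z\|$. By induction, $\|y_i-z\|\le2^{-i}\Delta+4\varepsilon$. Hence $\pi=b+y-x=(y-y_{s+1})+(G_{s+1}-G_s)$ satisfies
$$\|\pi\|\le2^{-s}\Delta+7\varepsilon,$$
and also $\|y-z\|\le2^{-s}\Delta+5\varepsilon$. From $y_0-z=(b-p)-\pi+(y-z)$ we obtain $\Delta\le2\|b-p\|+24\varepsilon$. Thus $\|\pi\|\le2^{1-s}\|b-p\|+13\varepsilon$, and therefore $\|\pi\|^2\le q^{-2}\|b-p\|^2+(19\varepsilon)^2$. ∎

The following recursive procedure approximates the Yosida value $(x-J_t^B(x))/t$ at the scale $t=q^\ell$. The integer $k\ge0$, called the *credit*, controls how much work it may do.

**Algorithm 3.1** (the procedure $P_{\ell,k}(x,p)$)

If $\ell=0$, make one basic step with center $x$ and prediction $p$, and return its value.

If $\ell\ge1$, put $t=q^\ell$. The call is *nested* if $\ell\ge5$ and $k\ge7$, and *plain* otherwise. Set
$$(h,\kappa,P')=\begin{cases}(q^{-5},\ q^{-1},\ P_{\ell-5,k-7})&\text{for a nested call},\\ (t^{-1},\ 0,\ P_{0,0})&\text{for a plain call},\end{cases}$$
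and $m=q^6/h$. Starting from $p_0=p$, compute for $j=0,\dots,m-1$
$$b_j=P'\big(x-(1-h)tp_j,\ p_j\big),\qquad p_{j+1}=p_j+h(b_j-p_j).\tag{3.1}$$
Then compute
$$p_*=\frac1m\sum_{j<m}b_j,\qquad b_*=P_{\ell-1,k+1}\big(x-(1-q^{-1})tp_*,\ p_*\big),\tag{3.2}$$
and return $b=(1-\kappa)b_*+\kappa p_*$.

**Algorithm 3.2**

Let $x_0\in H$ and $n\ge1$ be given, and let $\sigma$ be the number of evaluations in one basic step. If $n<2\sigma q^6$, return $x_0$. Otherwise take the largest $\ell$ with $2\sigma q^{6+\ell}\le n$ and run $P_{\ell,0}(x_0,0)$. Among all basic steps made, select one whose value has the least norm, and return its candidate $\hat x$.

For comparison we also need a cascade of regularized problems, in the spirit of [1, 4], which makes no final selection.

**Algorithm 3.3**

Let $L\ge0$ be an integer, $t_i=2^{L-i}$ and $a_0=x_0$. For $i=0,\dots,L$, start from $a_i$ and apply $(i+2)t_i$ times the step
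$$x\mapsto\frac{a_i+t_i\tilde F(x)}{1+t_i},$$
where $\tilde F(x)$ is an $\varepsilon$-evaluation of $F$ at $x$. Call the result $a_{i+1}$. Return $a_{L+1}$.

We attach a record to each call of Algorithm 3.1. For $\ell=0$, it is the constant triple $(y,w,b-w)$ of the basic step. For $\ell\ge1$, it is the mixture which gives weight $1-\kappa$ to the record of the call (3.2) and weight $\kappa/m$ to the record of each call (3.1). Its value is the vector returned. The quantities $\Gamma$ and $Q$ of a call refer to its own scale, center and prediction.

**REMARK 3.1.** Each scale of Algorithm 3.3 may add a multiple of $\varepsilon^2$ to the squared residual. A nested call pays only for the variance of the mean errors of its subcalls, and these variances add up to at most $\varepsilon^2$ over all scales. Nested calls are too expensive to be used everywhere, so plain calls replace them when the credit is low. Under the weights of the record, the credit performs a random walk with positive drift. Hence only boundedly many plain calls are met on average. The next theorem makes this precise.

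**THEOREM 3.1.** *There is an absolute constant $q$ with the following property. If all basic steps have level $\varepsilon$, then every call $P_{\ell,k}(x,p)$ makes at most $2q^{6+\ell}(q/2)^k$ basic steps and satisfies*
$$Q\le(46+3^{11-k})\,q^5\varepsilon^2.\tag{3.3}$$

PROOF. We count the steps by induction on $\ell$, the case $\ell=0$ being clear. The call (3.2) makes at most $q^{6+\ell}(q/2)^k$ basic steps, which is half of the bound. The loop (3.1) makes $q^{6+\ell}$ steps in a plain call. In a nested call it makes at most
$$q^{11}\cdot2q^{1+\ell}(q/2)^{k-7}=2^8q^{5+\ell}(q/2)^k.$$
Both numbers are at most half of the bound.

To prove (3.3), consider a call with $\ell\ge1$ and record $(Y,W,E)$. The index $i\in\{0,\dots,m-1,*\}$ refers to its subcalls, with records $(Y_i,W_i,E_i)$ and quantities $\Gamma_i,Q_i$. Square brackets denote the average over $j=0,\dots,m-1$. The letter $K$ denotes absolute constants **independent of $q$**.

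*Step 1. Two identities.* Put $e=\mathbb EE$. By Lemma 2.1 there are $z\in H$ and $\zeta\in B(z)$ with $z+t(\zeta+e)=x$. Define
$$d_i=p_i-\zeta-e,\qquad c_i=b_i-p_i,\qquad f_i=\mathbb EE_i-e,$$
$$a_i=\mathbb EW_i-\zeta,\qquad\xi_i=\frac{\mathbb EY_i-z}t,\qquad\gamma_i=\frac2t\,\mathbb E\langle W_i-\zeta,Y_i-z\rangle,$$
and also $d_m=p_m-\zeta-e$. Then $a_i=d_i+c_i-f_i$, and $\gamma_i\ge0$ by monotonicity.

Put $h_j=h$ and $h_*=1/q$. The $i$th subcall has scale $h_it$ and center $z-td_i+h_itp_i$. Therefore
$$\Gamma_i=\Big\|c_i+\frac{\xi_i+d_i}{h_i}\Big\|^2+\frac{\gamma_i-2\langle a_i,\xi_i\rangle}{h_i}.\tag{3.4}$$
The second summand is the covariance term, so it is nonnegative.

Let $\bar a=(1-\kappa)a_*+\kappa[a_j]$, and define $\bar\xi$ and $\bar\gamma$ in the same way. For the call itself we have $b-p=\bar a-d_0$ and
$$\Gamma=\|\bar a+\bar\xi\|^2+\bar\gamma-2\langle\bar a,\bar\xi\rangle=\|\bar a\|^2+\|\bar\xi\|^2+\bar\gamma.\tag{3.5}$$

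*Step 2. The loop.* Put $s_j=\xi_j+d_j$. Since $d_{j+1}=d_j+hc_j$, expansion of (3.4) gives
$$h\Gamma_j=\frac{\|d_{j+1}\|^2-\|d_j\|^2}{h}+\frac{\|s_j\|^2}{h}+\gamma_j-2\langle d_j-f_j,s_j-d_j\rangle.$$
By Young's inequality,
$$-2\langle d_j-f_j,s_j-d_j\rangle\ge\|d_j\|^2-3\|s_j\|^2-3\|f_j\|^2.$$
Define
$$\Theta=h[\Gamma_j]+3[\|f_j\|^2]+q^{-6}\|d_0\|^2.$$
Averaging over $j$, and using $h\le1/6$ and $mh=q^6$, we obtain
$$q^{-6}\|d_m\|^2+[\|d_j\|^2]+\frac{[\|s_j\|^2]}{2h}+[\gamma_j]\le\Theta.\tag{3.6}$$
Moreover,
$$[c_j]=q^{-6}(d_m-d_0),\qquad d_*=[d_j]+[c_j],\qquad[a_j]=d_*-[f_j],$$
$$[\xi_j]=[s_j]-[d_j],\qquad(1-\kappa)f_*=-\kappa[f_j].$$
Together with (3.6), these identities yield
$$\|d_*\|^2+\|f_*\|^2+\|[a_j]\|^2+\|[\xi_j]\|^2+[\gamma_j]\le K\Theta.\tag{3.7}$$
By (3.4), $\|c_j\|^2\le2\Gamma_j+2\|s_j\|^2/h^2$. Hence
$$[\|c_j\|^2]\le6\Theta/h,\qquad[\|a_j\|^2]\le K\Theta/h.\tag{3.8}$$
Finally, $c_*=a_*+f_*-d_*$ and $b-p=\bar a-d_0$ give
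$$\|c_*\|^2\le2\|a_*\|^2+K\Theta,\qquad\|b-p\|^2\ge\tfrac12\|d_0\|^2-\|a_*\|^2-K\Theta.\tag{3.9}$$

*Step 3. The last subcall.* Let $\eta=f_*+(q-1)d_*$, so that $\|\eta\|^2\le Kq^2\Theta$. By (3.4),
$$\Gamma_*=\|a_*\|^2+q^2\|\xi_*\|^2+q\gamma_*+2\langle a_*+q\xi_*,\eta\rangle+\|\eta\|^2.$$
We have
$$2|\langle a_*,\eta\rangle|\le\frac{\|a_*\|^2}{4q}+4q\|\eta\|^2,\qquad2q|\langle\xi_*,\eta\rangle|\le\frac{q^2}2\|\xi_*\|^2+2\|\eta\|^2.$$
Consequently,
$$\Gamma_*\ge\Big(1-\frac1{4q}\Big)\|a_*\|^2+\|\xi_*\|^2+\gamma_*-Kq^3\Theta.\tag{3.10}$$

*Step 4. Nested calls.* Here $\kappa=1/q$ and $h=q^{-5}$. We claim that, for large $q$,
$$Q\le(1-\kappa)Q_*+\kappa[Q_j].\tag{3.11}$$
From $2\langle a_*,[a_j]\rangle\le\frac14\|a_*\|^2+4\|[a_j]\|^2$ we get
$$\|\bar a\|^2\le(1-\kappa)\big(1-\tfrac34\kappa\big)\|a_*\|^2+4\|[a_j]\|^2.$$
Combining this with (3.5), (3.7), (3.10) and the convexity of $\|\cdot\|^2$, we find
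$$\Gamma\le(1-\kappa)\Gamma_*-\frac{\|a_*\|^2}{4q}+Kq^3\Theta.$$
Since $\operatorname{Var}W\le\mathbb E\|W-\zeta\|^2$ and $\operatorname{Var}E=\mathbb E\|E-e\|^2$, we also have
$$\operatorname{Var}W\le(1-\kappa)\operatorname{Var}W_*+\kappa[\operatorname{Var}W_j]+\|a_*\|^2+[\|a_j\|^2],$$
$$\operatorname{Var}E\ge(1-\kappa)\operatorname{Var}E_*+\kappa[\operatorname{Var}E_j]+\kappa[\|f_j\|^2].$$
Insert these three estimates, (3.8) and (3.9) into the definition of $Q$. Since $q^{-2}/h=q^3$, the result is
$$\begin{aligned}Q-(1-\kappa)Q_*-\kappa[Q_j]\le{}&\Big(\frac4{q^2}-\frac1{4q}\Big)\|a_*\|^2+Kq^3\Theta\\&-q^{-1}[\Gamma_j]-q^4[\|f_j\|^2]-\tfrac12q^{-2}\|d_0\|^2.\end{aligned}$$
On the other hand,
$$q^3\Theta=q^{-2}[\Gamma_j]+3q^3[\|f_j\|^2]+q^{-3}\|d_0\|^2.$$
Thus (3.11) holds as soon as $q\ge\max\{16,3K\}$.

*Step 5. Plain calls.* Here $\kappa=0$, so the record is that of the last subcall. We claim that, for large $q$,
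$$Q\le2Q_*+2q^5\varepsilon^2.\tag{3.12}$$
By (2.3), $\Gamma_j\le q^{-2}\|c_j\|^2+\varepsilon^2$. Also $\|f_j\|\le2\varepsilon$. Hence (3.8) gives $\Theta\le6q^{-2}\Theta+13\varepsilon^2+q^{-6}\|d_0\|^2$, and so
$$\Theta\le26\varepsilon^2+2q^{-6}\|d_0\|^2.$$
By (3.5) and (3.10), $\Gamma\le2\Gamma_*-\frac12\|a_*\|^2+Kq^3\Theta$. Using (3.9) and $\operatorname{Var}E\le\varepsilon^2$, we obtain
$$\begin{aligned}Q-2Q_*&\le\Gamma-2\Gamma_*-q^{-2}\|b-p\|^2+2q^{-2}\|c_*\|^2+q^5\varepsilon^2\\&\le\big(5q^{-2}-\tfrac12\big)\|a_*\|^2+\big(Kq^{-3}-\tfrac12q^{-2}\big)\|d_0\|^2+(Kq^3+q^5)\varepsilon^2.\end{aligned}$$
This proves (3.12) for large $q$. We now fix $q\ge3^8$ so that both (3.11) and (3.12) hold.

*Step 6. Induction on $\ell$.* For $\ell=0$, (2.3) says that $Q\le\varepsilon^2$. Calls with $1\le\ell\le4$ are plain. By (3.12), their values of $Q$ are at most $4,10,22,46$ times $q^5\varepsilon^2$, respectively.

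Let $\ell\ge5$. If $k\le6$, then (3.3) follows from (3.12) and the induction hypothesis, because
$$2(46+3^{10-k})+2\le46+3^{11-k}.$$
If $k\ge7$, it follows from (3.11), because
$$3^{10-k}+q^{-1}3^{18-k}\le3^{11-k}.$$
This completes the proof. ∎

From now on $C$ denotes absolute constants, which may depend on the fixed number $q$.

**THEOREM 3.2.** *Suppose that $F$ is nonexpansive, or that we are in Special case (2). Let $F$ have a fixed point $x^*$ with $\|x_0-x^*\|\le D$, and let all evaluations in Lemma 3.1 be $\varepsilon$-evaluations. Then Algorithm 3.2 makes at most $n$ evaluations, and its output satisfies*
$$\|\hat x-F(\hat x)\|\le C\Big(\frac Dn+\varepsilon\Big).$$

PROOF. If $n<2\sigma q^6$, then the residual of $x_0$ is at most $3D\le CD/n$. Otherwise $t=q^\ell>n/(2\sigma q^7)$, and Theorem 3.1 shows that at most $n$ evaluations are made. Replacing $\varepsilon$ by $19\varepsilon$, we may assume that the basic steps have level $\varepsilon$.

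Let $(Y,W,E)$ be the record of $P_{\ell,0}(x_0,0)$. By (3.3) and $\operatorname{Var}E\le\varepsilon^2$,
$$\Gamma+q^{-2}\operatorname{Var}W\le q^{-2}\|b\|^2+C\varepsilon^2.\tag{3.13}$$
Put $\bar w=\mathbb EW$ and $\pi=b+(\mathbb EY-x_0)/t$. Since $0\in B(x^*)$,
$$0\le\frac2t\,\mathbb E\langle W,Y-x^*\rangle=\frac2t\operatorname{Cov}(W,Y)+2\Big\langle\bar w,\ \pi-b+\frac{x_0-x^*}t\Big\rangle.$$
As $\|b-\bar w\|\le\varepsilon$, Young's inequality gives
$$\|\bar w\|^2\le\frac2t\operatorname{Cov}(W,Y)+\Big(\|\pi\|+\varepsilon+\frac Dt\Big)^2\le3\Big(\Gamma+\varepsilon^2+\frac{D^2}{t^2}\Big).$$
Combine this with (3.13) and $\|b\|^2\le2\|\bar w\|^2+2\varepsilon^2$. Since $6q^{-2}\le\frac12$, we get $\|\bar w\|^2\le C(D^2/t^2+\varepsilon^2)$. Then (3.13) gives the same bound for $\operatorname{Var}W$. Therefore
$$\mathbb E\|W\|^2\le C\Big(\frac{D^2}{t^2}+\varepsilon^2\Big).$$
Thus some basic step has $\|w\|\le C(D/t+\varepsilon)$. By the first inequality in (2.3), the norm of $w$ in the selected step exceeds this bound by at most $2\varepsilon$. The conclusion follows from (2.4). ∎

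A *deterministic algorithm* is given $x_0$ and chooses each evaluation point, and finally its output, as an arbitrary function of the previous answers. Its *worst case residual* is the supremum of the residual of the output over all $\theta$-Lipschitz mappings $F$ with a fixed point within distance $D$ of $x_0$, and over all $\varepsilon$-evaluations. Let $\mathcal R_n(\theta,D,\varepsilon)$ be the infimum of the worst case residuals of deterministic algorithms making at most $n$ evaluations of $F$. Put
$$\omega_n(\theta)=\frac{\theta^n}{1+\theta+\dots+\theta^n}.$$

**THEOREM 3.3.** *Let $H$ be infinite dimensional, $0<\theta\le1$, $0\le\varepsilon\le D$ and $n\ge1$. Then*
$$\tfrac12\big(\omega_n(\theta)D+\varepsilon\big)\le\mathcal R_n(\theta,D,\varepsilon)\le C\big(\omega_n(\theta)D+\varepsilon\big).$$
*The upper bound holds in every Hilbert space, with an algorithm which uses only $n$ and $\theta$.*

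PROOF. For $\theta=1$ the upper bound is Theorem 3.2. Let $\theta<1$. After $j$ perturbed Picard steps, the distance to $x^*$ is at most $\theta^jD+\varepsilon/(1-\theta)$. If $\theta\le\frac12$, it suffices to take $j=n$, since $\omega_n(\theta)\ge\theta^n/2$.

If $\theta>\frac12$, let $m=\min\{n,\lfloor1/(1-\theta)\rfloor\}$. Then $\theta^m\ge\frac14$ and $1+\dots+\theta^n\le2m$. Make $n-m$ Picard steps. If any are made, then $1/(1-\theta)\le2m$. In either case the new distance $D'$ to $x^*$ satisfies
$$\frac{D'}m\le\frac{\theta^{n-m}D}m+2\varepsilon\le8\omega_n(\theta)D+2\varepsilon.$$
Now apply Theorem 3.2 from the new point, with $m$ evaluations.

For the lower bound, take $x_0=0$ and a unit vector $v$. The answer $0$ is an $\varepsilon$-evaluation of both constant mappings $F\equiv\varepsilon v$ and $F\equiv-\varepsilon v$. For one of them the output has residual at least $\varepsilon$.

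The other term is known from [15], and we include a short argument. Let $a=D(\sum_{j=0}^n\theta^{2j})^{-1/2}$, and for orthonormal $v_0,\dots,v_n$ let
$$F(x)=av_0+\theta\sum_{i<n}\langle x,v_i\rangle v_{i+1}.$$
Its fixed point $a\sum_j\theta^jv_j$ has norm $D$. Let $z_0,\dots,z_{n-1}$ be the evaluation points and $z_n$ the output. Choose each $v_j$ after $z_j$ is known, orthogonal to $z_0,\dots,z_j$. This is consistent with exact answers, because $F(z_j)$ then depends only on $v_0,\dots,v_j$. We have
$$\Big\langle F(z_n)-z_n,\ \sum_{j=0}^n\theta^{n-j}v_j\Big\rangle=a\theta^n.$$
Hence the residual is at least $D\theta^n/\sum_j\theta^{2j}\ge\omega_n(\theta)D$. ∎

**REMARK 3.2.** Take $\phi=0$ and $\rho G=\frac14(I-S)$, with $S$ nonexpansive. Applying the same examples to $S$ shows that, in infinite dimensions and for $\varepsilon\le D$, Theorem 3.2 also has the optimal order in Special case (2).

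**COROLLARY 3.1.** *In the setting of Theorem 3.2, let the $j$th evaluation have error at most $\varepsilon_j$. There is one algorithm, independent of $n$, $D$ and $\{\varepsilon_j\}$, whose output after $n$ evaluations satisfies, for every $n\ge1$,*
$$\|\hat x_n-F(\hat x_n)\|\le C\Big(\frac Dn+\max_{n/4<j\le n}\varepsilon_j\Big).$$
*In particular, the residual tends to zero whenever $\varepsilon_j\to0$. For $H\ne\{0\}$, $D>0$ and nonincreasing $\{\varepsilon_j\}$, a deterministic algorithm with worst case residual $O(1/n)$ on nonexpansive mappings exists if and only if $\varepsilon_j=O(1/j)$.*

PROOF. For $i=0,1,\dots$, use the evaluations numbered $2^i,\dots,2^{i+1}-1$ to run Algorithm 3.2 from $x_0$, discarding those not needed. Let $\hat x_n$ be the output of the last completed block. That block has $2^i>n/4$, so Theorem 3.2 gives the estimate. If $\{\varepsilon_j\}$ is nonincreasing, the two constant mappings in the preceding proof give the lower bound $\min\{\varepsilon_n,D\}$. ∎

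A *linear scheme of length $n$* is an algorithm
$$x_i=x_0+\sum_{j<i}\alpha_{ij}(y_j-x_j),\qquad i=1,\dots,n,$$
with output $x_n$, where $y_j$ is an $\varepsilon$-evaluation of $F$ at $x_j$. The real coefficients $\alpha_{ij}$ may depend on $n$, $D$ and $\varepsilon$, but not on the answers. Equivalently, each point is a prescribed affine combination of the earlier points and answers.

Algorithm 3.3 is a linear scheme. For nonexpansive $F$, Algorithm 3.2 differs from one only in its final selection. The next theorem shows that this selection cannot be replaced by any prescribed affine combination.

**THEOREM 3.4.** *Let $H$ be infinite dimensional, $0<2\varepsilon\le D$ and $n\ge1$. Let $\mathcal R_n^{\rm lin}$ be the infimum of the worst case residuals of linear schemes of length $n$, for $\theta=1$. Then*
$$\max\Big\{\frac D{n+1},\ \frac\varepsilon4\sqrt{\log\frac D\varepsilon}\Big\}\le\mathcal R_n^{\rm lin}\le C\Big(\frac Dn+\varepsilon\sqrt{\log\frac D\varepsilon}\Big).$$

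PROOF. *Step 1. The upper bound.* For $n<6$, return $x_0$. Otherwise use Algorithm 3.3, where $2^L$ is the largest power of two not exceeding $\min\{n/6,D/\varepsilon\}$. It makes at most $6\cdot2^L\le n$ evaluations, and we pad it with idle steps.

Let $z_i$ be the fixed point of the contraction $(a_i+t_iF(\cdot))/(1+t_i)$, and put $r_i=z_i-F(z_i)$. Then $z_i=a_i-t_ir_i$. Since $(t_i/(1+t_i))^{t_i}\le\frac12$,
$$\|a_{i+1}-z_i\|\le t_i\big(2^{-i-2}\|r_i\|+\varepsilon\big).$$
The monotonicity of $I-F$ gives $\|r_0\|\le D/t_0$ and, for $i<L$,
$$\langle r_{i+1}-r_i,\ a_{i+1}-z_i-t_{i+1}r_{i+1}\rangle\ge0.$$
Since $2\langle r_{i+1}-r_i,r_{i+1}\rangle=\|r_{i+1}\|^2-\|r_i\|^2+\|r_{i+1}-r_i\|^2$, it follows that
$$\|r_{i+1}\|^2\le\|r_i\|^2+\frac{\|a_{i+1}-z_i\|^2}{t_{i+1}^2}\le\big(1+\tfrac124^{-i}\big)\|r_i\|^2+8\varepsilon^2.$$
Hence $\|r_L\|^2\le2(4^{-L}D^2+8L\varepsilon^2)$. The residual of $a_{L+1}$ is at most $2\|r_L\|+2\varepsilon$, which proves the upper bound.

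*Step 2. Separation.* The lower bound $D/(n+1)$ was proved in Theorem 3.3. Put $X=D/\varepsilon$ and $\beta=\frac14\varepsilon\sqrt{\log X}$. Suppose that some linear scheme always has residual less than $\beta$. We use the Gram matrix method of performance estimation [8, 17].

Consider vectors $x_0,r_0,\dots,r_n,b_0,\dots,b_{n-1}$ and a number $s\ge0$. Put $x_i=x_0-\sum_{j<i}\alpha_{ij}b_j$ and $x_*=r_*=0$. Consider the system
$$\begin{gathered}2\langle r_i-r_j,x_i-x_j\rangle-\|r_i-r_j\|^2\ge0\qquad(i\ne j\text{ in }\{*,0,\dots,n\}),\\ s\varepsilon^2-\|r_i-b_i\|^2\ge0\quad(0\le i<n),\\ sD^2-\|x_0\|^2\ge0,\qquad\|r_n\|^2-s\beta^2\ge0.\end{gathered}\tag{3.14}$$
A solution with $s>0$ can be scaled to $s=1$. By Lemma 2.2, the assignment $x_i\mapsto x_i-r_i$ then extends to a nonexpansive mapping with fixed point $0$. The vectors $x_i-b_i$ are $\varepsilon$-evaluations of it. After a translation to the given starting point, this contradicts our assumption. If $s=0$, then $x_0=0$ and $b_i=r_i$, and induction using the pairs $\{*,i\}$ shows that all the vectors vanish.

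The left sides of (3.14) are linear in $(Z,s)$, where $Z$ is the Gram matrix of the $2n+2$ vectors. Every positive semidefinite $Z$ occurs. Hence these linear functions map the compact convex set
$$\{(Z,s):Z\succeq0,\ s\ge0,\ \operatorname{tr}Z+s=1\}$$
onto a set disjoint from the nonnegative orthant. By separation, some nonnegative combination of them is strictly negative on the displayed set. By compactness we may take all multipliers positive, and we normalize the last one to $1$. Denote the others by $m_{ij}$, $\lambda_i$ and $\nu$, in the order of (3.14), and put $\Lambda=\sum\lambda_i$. Evaluation at $(Z,s)=(0,1)$ gives
$$\Lambda\varepsilon^2+\nu D^2<\beta^2.\tag{3.15}$$
On the real functions on $\{*,0,\dots,n\}$ which vanish at $*$, define the inner product
$$\mathcal E(f,f')=\sum_{\{i,j\}}m_{ij}(f_i-f_j)(f'_i-f'_j).$$
Evaluation at $s=0$ and $Z$ of rank one shows that, for all real $x_0,r_i,b_i$,
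$$r_n^2+2\mathcal E(r,x)-\mathcal E(r,r)\le\sum_{i<n}\lambda_i(r_i-b_i)^2+\nu x_0^2.\tag{3.16}$$

*Step 3. Elimination of the coefficients.* For $-1\le k\le n$, let $V_k$ be the space of functions vanishing at $*$ and at $0,\dots,k$. Let $\mathbf 1$ equal $1$ on $\{0,\dots,n\}$.

Let $k\ge0$, and let $f$ be $\mathcal E$-orthogonal to $V_k$. In (3.16) take $r=f$, with $b_i=0$ for $i<k$ and $b_i=f_i$ for $i\ge k$. Then $x-x_0\mathbf 1\in V_k$, so $\mathcal E(f,x)=x_0\mathcal E(f,\mathbf 1)$. Choosing $x_0=\mathcal E(f,\mathbf 1)/\nu$, we obtain
$$f_n^2+\frac{\mathcal E(f,\mathbf 1)^2}{\nu}\le\mathcal E(f,f)+\sum_{i<k}\lambda_if_i^2.\tag{3.17}$$

Let $\psi_k\in V_k$ represent the functional $f\mapsto f_n$ on $V_k$, and put
$$R_k=\psi_k(n)=\mathcal E(\psi_k,\psi_k).$$
In the network with conductances $m_{ij}$, this is the effective resistance between $n$ and $\{*,0,\dots,k\}$. In particular, $R_n=0$. The function $\psi_k$ is the unique minimizer of $\mathcal E(f,f)-2f_n$ on $V_k$. Truncating it to $[0,R_k]$ does not increase this functional, so $0\le\psi_k\le R_k$.

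For $j<k$, the function $\psi_k$ is the orthogonal projection of $\psi_j$ onto $V_k$. Thus $f=\psi_j-\psi_k$ is orthogonal to $V_k$, and $f_n=\mathcal E(f,f)=R_j-R_k$. It vanishes at $i\le j$ and agrees with $\psi_j$ at $i\le k$. By (3.17),
$$(R_j-R_k)^2\le R_j-R_k+R_j^2\sum_{j<i<k}\lambda_i.\tag{3.18}$$
In particular, $0\le R_{k-1}-R_k\le1$.

*Step 4. Counting scales.* Put $R=R_{-1}$. Apply (3.17) with $k=n$ and $f=\psi_{-1}$, for which $\mathcal E(f,\mathbf 1)=1$. This gives
$$1/\nu\le R-R^2+R^2\Lambda\le\tfrac14+R^2\Lambda.$$
By (3.15), $\Lambda<\frac1{16}\log X$ and $1/\nu>16X^2/\log X\ge1$. Hence
$$R^2\ge\frac{192X^2}{(\log X)^2}\ge64X.$$

Suppose that $R_j\ge8$, and let $k$ be the first index with $R_k\le R_j/2$. Then $R_k\ge R_j/2-1\ge\frac38R_j$. Also $R_j-R_k\ge R_j/2\ge4$, so (3.18) yields
$$\sum_{j<i<k}\lambda_i\ge\frac3{16}.$$
Start at $j=-1$ and repeat this construction until the resistance is below $8$. Since $\log(8/3)<1$, there are at least $\log(R/8)\ge\frac12\log X$ rounds. Their index intervals are disjoint, and so $\Lambda\ge\frac3{32}\log X$. This contradicts $\Lambda<\frac1{16}\log X$ and completes the proof. ∎
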